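\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\w}{\omega}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\widehat{\mathbb{E}}}
\newcommand{\ES}{\mathscr{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\xu}{\underline{x}}
\newcommand{\ru}{\underline{r}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\kmin}{\kappa_{\min}}
\newcommand{\kmax}{\kappa_{\max}}

\title{Short proofs of two preconditioning theorems for robust optimal control under uncertainty}
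\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic optimal control problem with a random elliptic state equation and a deterministic control gives rise to a saddle point system in which all realizations interact. The analysis of block diagonal preconditioners for this system by Nobile and Vanzan rests on two theorems. One encloses the spectrum for an algebraic preconditioner, with controls in $L^2$, positive quadrature weights and quasi-uniform meshes. The other establishes Brezzi's conditions uniformly in the regularization parameter, with controls in $H^1_0$ and a restricted state space. We give short, self-contained proofs of both. The first consists of one substitution in the eigenvalue equations and two tests of the state equation. In the second, the inf-sup condition follows from Pythagoras' theorem once the mean of the adjoint variable is used as the test control. The diffusion coefficient $\kappa$ has continuous positive realizations, and $\max_x\kappa$ and $1/\min_x\kappa$ need only be integrable. The constants of the second theorem turn out to depend only on $\sup_x\E[\kappa(x,\cdot)]$ and $\sup_x\E[1/\kappa(x,\cdot)]$. They are sharp for constant coefficients, and they correct two constants stated in the 2021 preprint.
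\end{abstract}

\section{Introduction}
Optimal Control Problems (OCPs) for Partial Differential Equations (PDEs) often involve coefficients that are known only statistically. If the control has to be chosen before the coefficient is observed, one speaks of a robust OCP under uncertainty. After the expectation is replaced by a quadrature formula with $N$ nodes, the optimality system contains $N$ state and $N$ adjoint equations, tied together by a single control. A preconditioner for it should cope with fine meshes, with large $N$, with a small regularization parameter $\beta$, and with coefficients such as log-normal fields, which admit no deterministic upper or positive lower bound.

Two lines of earlier work are relevant. The algebraic one starts from the Schur complement preconditioner of Murphy, Golub and Wathen \cite{MGW}. Rees, Dollar and Wathen \cite{RDW} analysed it for deterministic OCPs with the $\beta$-dependent part of the Schur complement left out, and Kouri and Ridzal \cite{KR} proposed a counterpart for problems under uncertainty. The second line, operator preconditioning, seeks norms in which the conditions of Brezzi \cite{Brezzi} hold uniformly in the parameters; see \cite{SZ,Zulehner,MW,BSZ}. For controls supported in a subdomain, Elvetun and Nielsen \cite{EN} combined this approach with a restriction of the state space. Recent work with random coefficients includes \cite{LOS,LOW}, which treat stochastic Galerkin discretizations with random controls.

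Nobile and Vanzan \cite{NV} developed both lines for robust OCPs, and each led to one of their two main theorems. Theorem~5.6 of \cite{NV} encloses the spectrum obtained with the preconditioner of \cite{KR}. Its proof passes from the saddle point matrix to the Schur complement, from there to a reduced matrix computed block by block, and finally to Euclidean eigenvalue bounds for products of mass and inverse stiffness matrices \cite[Lemmas 4.1 and 5.1--5.5]{NV}. Theorem~6.5 of \cite{NV} yields a $\beta$-robust preconditioner. It is posed on $G^\perp$, the complement, in the energy scalar product, of the space $G$ of random functions with mean zero. Its proof identifies the polar space of $G$ with $H^{-1}$ by a measure-theoretic argument \cite[Lemma 6.1]{NV}, composes three isomorphisms to map $G^\perp$ onto $H^1_0$, estimates this map \cite[Theorem 6.3]{NV}, and uses it to produce a test control. We are not aware of other proofs of these theorems. Our references to \cite{NV} are to the arXiv version of October 2021, which we have not compared with the text of the journal version.

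In this note we prove both theorems without these intermediate results. The preconditioners, the space $G^\perp$ and the weighted norms are those studied in \cite{NV}. What we contribute is the proofs and the resulting constants.

For the first theorem, we eliminate the state and the adjoint and keep the control. The quantity left to estimate is the $L^2$ norm of the solution of the state equation, and the variance term needs no separate treatment. The enclosure is at least as tight as that of \cite{NV}.

For the second theorem, we observe that a function $q\in G^\perp$ differs from its mean $\E[q]$ by an element of $G$. Hence $q$ has no more energy than $\E[q]$, and testing with the control $-\E[q]$ gives the inf-sup condition. No operator is inverted and no dual space is identified. Comparing an energy minimizer with its mean is the device behind the Voigt--Reuss bounds of homogenization \cite[Chapter 1]{JKO}. As in those bounds, only the pointwise means of the coefficient and of its reciprocal enter.

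One qualification is needed. Two constants in the statement of \cite[Theorem 6.5]{NV} are not those that its proof yields, and they are false for some coefficients. We prove the theorem with corrected constants. These imply the stated ones for exactly those values of the moments for which the stated ones are valid.

Sections \ref{sec:notation}--\ref{sec:disc} fix the notation, the problem and its discretization. The two theorems are proved, independently of each other, in Sections \ref{sec:alg} and \ref{sec:OP}. Section \ref{sec:example} checks the constants on an explicit example.

\section{Notation}\label{sec:notation}
Throughout, $D\subset\mathbb{R}^d$, $d\leq 3$, is a bounded Lipschitz domain and $(\Omega,\mathcal{F},\PP)$ is a complete probability space with expectation $\E$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(D)$. The space $Y:=H^1_0(D)$ carries the scalar product $(v,w)_Y:=\int_D\nabla v\cdot\nabla w\,dx$, and $C_P$ is the constant in Poincar\'e's inequality $\|v\|\leq C_P\|v\|_Y$. The value at $\w$ of a random function $v:\Omega\to Y$ is $v_\w$. If $v$ lies in the Bochner space $L^1(\Omega,Y)$, its mean is
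\[\bar v:=\E[v_\w]\in Y.\]
Random functions that agree almost surely (a.s.) are identified, and elements of $Y$ are regarded as random functions that do not depend on $\w$.

\section{Problem setting}\label{sec:problem}
The state equation is $-\mathrm{div}(\kappa(x,\w)\nabla y)=\phi$ in $D$, with $y=0$ on $\partial D$ and a deterministic source $\phi$. The hypothesis on $\kappa$ is that of \cite{NV}, and it is in force throughout.

\begin{assumption}\label{ass}
The map $\w\mapsto\kappa(\cdot,\w)\in C^0(\overline D)$ is measurable and $\kmin:=\min_{\overline D}\kappa>0$ a.s. With $\kmax:=\max_{\overline D}\kappa$, one has $\kmax,\,1/\kmin\in L^p(\Omega)$ for some $p\in[1,\infty]$.
\end{assumption}

Set
\[a_\w(v,w):=\int_D\kappa(x,\w)\nabla v\cdot\nabla w\,dx,\qquad a(y,v):=\E[a_\w(y_\w,v_\w)],\qquad \|v\|_\A^2:=a(v,v).\]
The energy space $\ES$ consists of the measurable $v:\Omega\to Y$ with $\|v\|_\A<\infty$. The Cauchy--Schwarz inequality gives
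\begin{equation}\label{eq:L1}
\E\|v_\w\|_Y\leq \E[1/\kmin]^{1/2}\,\|v\|_\A,
\end{equation}
so every $v\in\ES$ has a mean. By \eqref{eq:L1}, a Cauchy sequence in $\ES$ has a subsequence converging a.s.\ in $Y$, and by Fatou's lemma the sequence converges to the same limit in $\ES$. Thus $\ES$ is a Hilbert space.

Let the control space $U$ be $L^2(D)$ or $Y$. Given $\beta>0$, $\gamma\geq0$, $y_d\in L^2(D)$ and $f\in H^{-1}(D)$, the OCP is to minimize
\[\tfrac12\,\E\|y_\w-y_d\|^2+\tfrac\gamma2\,\E\|y_\w-\bar y\|^2+\tfrac\beta2\|u\|_U^2\]
over the pairs $(y,u)\in\ES\times U$ with $a(y,v)=\langle f,\bar v\rangle+(u,\bar v)_U$ for all $v\in\ES$. The functional is finite on all such pairs if $p\geq2$, which is the case considered in \cite{NV}. The optimality system is the saddle point problem built from the bilinear forms
\begin{equation}\label{eq:forms}
\begin{aligned}
\C((y,u),(z,w))&:=\E[(y_\w,z_\w)]+\gamma\,\E[(y_\w-\bar y,z_\w-\bar z)]+\beta(u,w)_U,\\
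\B((y,u),q)&:=a(y,q)-(u,\bar q)_U.
\end{aligned}
\end{equation}
Its right-hand side plays no role below.

\section{Discretization}\label{sec:disc}
In this section and the next, $U=L^2(D)$. The expectation is replaced by $\EQ[X]:=\sum_{i=1}^N\zeta_iX(\w_i)$, where $\zeta_i>0$, $\sum_i\zeta_i=1$ and $\kmin(\w_i)>0$. The space $Y$ is replaced by a space $Y^h\subset Y$, of dimension $N_h$, of continuous piecewise polynomials of fixed degree. The control is also taken in $Y^h$. For a quasi-uniform family of regular triangulations with mesh size $h$, the inverse inequality \cite[Proposition 6.3.2]{QV} states that
\begin{equation}\label{eq:inverse}
\|v\|_Y\leq C_Ih^{-1}\|v\|\qquad\forall v\in Y^h,
\end{equation}
with $C_I$ independent of $h$. We use no other property of the mesh.

Boldface letters denote coefficient vectors. Let $M_s$ be the mass matrix and $A_{\w_i}$ the stiffness matrix of $a_{\w_i}$. The matrix of the discrete optimality system is
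\[\mathscr{S}=\begin{pmatrix}M_\gamma&0&A\\0&\beta M_s&-R^\top\\A&-R&0\end{pmatrix},\qquad
A:=\mathrm{diag}(\zeta_1A_{\w_1},\dots,\zeta_NA_{\w_N}),\qquad
R:=\begin{pmatrix}\zeta_1M_s\\\vdots\\\zeta_NM_s\end{pmatrix},\]
where $M_\gamma$ is the symmetric matrix with blocks $\big((1+\gamma)\zeta_i\delta_{ij}-\gamma\zeta_i\zeta_j\big)M_s$. Its quadratic form is $\yb^\top M_\gamma\yb=(1+\gamma)\EQ\|y_\w\|^2-\gamma\|\EQ[y_\w]\|^2$, so Jensen's inequality gives
\begin{equation}\label{eq:Mgamma}
\EQ\|y_\w\|^2\leq\yb^\top M_\gamma\yb\leq(1+\gamma)\,\EQ\|y_\w\|^2.
\end{equation}
In particular $M_\gamma$ is positive definite.

\section{The algebraic preconditioner}\label{sec:alg}
The preconditioner studied in \cite[Section 5.1]{NV}, following \cite{KR}, is the symmetric positive definite matrix
\[\widetilde P:=\mathrm{diag}\big(M_\gamma,\ \beta M_s,\ AM_\gamma^{-1}A\big).\]
We describe its effect through the control-to-state matrix $T:=A^{-1}R$ and the numbers
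\[\mu_-:=\frac{h^4}{C_I^4}\,\EQ\Big[\frac1{\kmax^2}\Big],\qquad \mu_+:=(1+\gamma)\,C_P^4\,\EQ\Big[\frac1{\kmin^2}\Big].\]

\begin{lemma}[Size of the state]\label{lem:state}
If \eqref{eq:inverse} holds, then $\mu_-\|u\|^2\leq(T\ub)^\top M_\gamma T\ub\leq\mu_+\|u\|^2$ for all $u\in Y^h$.
\end{lemma}
\begin{proof}
At each node $\w$, the component $y_\w$ of $T\ub$ solves $a_\w(y_\w,v)=(u,v)$ for all $v\in Y^h$. The choices $v=y_\w$ and $v=u$ give
\[\frac{\kmin(\w)}{C_P^2}\|y_\w\|^2\leq a_\w(y_\w,y_\w)\leq\|u\|\,\|y_\w\|,\qquad
\|u\|^2=a_\w(y_\w,u)\leq\kmax(\w)\frac{C_I^2}{h^2}\|y_\w\|\,\|u\|.\]
Hence
\[\frac{h^2}{C_I^2\,\kmax(\w)}\|u\|\leq\|y_\w\|\leq\frac{C_P^2}{\kmin(\w)}\|u\|.\]
Square, apply $\EQ$, and use \eqref{eq:Mgamma}.
\end{proof}

\begin{theorem}[Spectrum of $\widetilde P^{-1}\mathscr{S}$]\label{thm:alg}
If \eqref{eq:inverse} holds, then every eigenvalue $\lambda$ of $\widetilde P^{-1}\mathscr{S}$ satisfies
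\[\lambda\in\Big\{1,\frac{1\pm\sqrt5}{2}\Big\}\qquad\text{or}\qquad
\lambda=\frac12\Big(1\pm\sqrt{5+\frac{4\mu}{\beta}}\Big)\quad\text{for some }\mu\in[\mu_-,\mu_+].\]
\end{theorem}
\begin{proof}
Let $\mathscr{S}\mathbf{x}=\lambda\widetilde P\mathbf{x}$ with $\mathbf{x}=(\yb,\ub,\pb)\neq0$. Since $\mathscr{S}$ is symmetric and $\widetilde P$ is symmetric positive definite, $\lambda$ is real and we may take $\mathbf{x}$ real. Put $\tau:=\lambda^2-\lambda-1$. The first block row reads $A\pb=(\lambda-1)M_\gamma\yb$. Substituting this into the other two rows, and using $R=AT$, we get
\begin{equation}\label{eq:reduced}
(\lambda-1)\big(\beta M_s\ub+T^\top M_\gamma\yb\big)=0,\qquad T\ub=-\tau\yb.
\end{equation}
The first alternative is the case $\lambda=1$ or $\tau=0$. Otherwise $\yb=-T\ub/\tau$, so $\ub\neq0$ because $\mathbf{x}\ne0$, and $T^\top M_\gamma T\ub=\beta\tau M_s\ub$. Multiplying by $\ub^\top$, we see from Lemma \ref{lem:state} that $\mu:=\beta\tau$ lies in $[\mu_-,\mu_+]$. Solving $\lambda^2-\lambda-1=\mu/\beta$ gives the second alternative.
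\end{proof}

Theorem 5.6 of \cite{NV} is this statement with $[\mu_-,\mu_+]$ enlarged to $[\rho^{-2}\mu_-,\rho^2\mu_+]$, where $\rho\geq1$ is the ratio of the upper and lower bounds used there for the eigenvalues of $M_s$. It therefore follows from Theorem \ref{thm:alg}.

\begin{remark}
The multiplicities found in \cite{NV} can also be read from \eqref{eq:reduced}, since $\widetilde P^{-1}\mathscr{S}$ is diagonalizable and $T$ is injective. For $\lambda=1$ the equations reduce to $\yb=T\ub$, so the multiplicity is $N_h$. For each root of $\tau=0$ they reduce to $\ub=0$ and $T^\top M_\gamma\yb=0$, so the multiplicity is $(N-1)N_h$. This leaves $2N_h$ eigenvalues that depend on $\beta$.
\end{remark}

\section{Preconditioning in a Hilbert setting}\label{sec:OP}
We return to the continuous problem and take $U=Y$. As in \cite[Section 6]{NV}, let
\[G:=\{v\in\ES:\bar v=0\},\qquad G^\perp:=\{q\in\ES:a(q,v)=0\ \ \forall v\in G\}.\]
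Every solution of the state equation belongs to $G^\perp$. We work with the spaces
\[\Ys:=G^\perp\cap L^2(\Omega,L^2(D)),\qquad \Xs:=\Ys\times Y,\qquad \Ps:=G^\perp,\]
and with the weighted norms of \cite{NV}, which for $\xu=(y,u)\in\Xs$ and $q\in\Ps$ can be written as
\begin{equation}\label{eq:norms}
\|\xu\|_\Xs^2:=\C(\xu,\xu)+\beta\|y\|_\A^2,\qquad \|q\|_\Ps^2:=\frac1\beta\|q\|_\A^2.
\end{equation}
The intersection in the definition of $\Ys$ only serves to keep $\C$ finite when $p<2$. For $p\geq2$ one has $\Ys=G^\perp$, the state space of \cite{NV}; see Remark \ref{rem:spaces}.

The field enters our estimates through the two numbers
\begin{equation}\label{eq:m}
m_+:=\sup_{x\in D}\E[\kappa(x,\cdot)]\leq\E[\kmax],\qquad m_-:=\sup_{x\in D}\E\Big[\frac1{\kappa(x,\cdot)}\Big]\leq\E\Big[\frac1{\kmin}\Big].
\end{equation}
By Tonelli's theorem,
\begin{equation}\label{eq:tonelli}
\E\int_D\kappa^{\pm1}|\nabla w|^2\,dx\leq m_\pm\|w\|_Y^2\qquad\forall w\in Y.
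\end{equation}
With the plus sign, this says that $Y\subset\ES$ and $\|w\|_\A^2\leq m_+\|w\|_Y^2$.

\begin{lemma}[Energy and mean]\label{lem:mean}
The following inequalities hold:
\begin{align}
|(w,\bar v)_Y|&\leq\sqrt{m_-}\,\|w\|_Y\|v\|_\A&&\forall w\in Y,\ v\in\ES,\label{eq:upper}\\
\|q\|_\A&\leq\sqrt{m_+}\,\|\bar q\|_Y&&\forall q\in G^\perp.\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:upper}, write $(w,\bar v)_Y=\E\int_D\kappa^{-1/2}\nabla w\cdot\kappa^{1/2}\nabla v_\w\,dx$ and apply the Cauchy--Schwarz inequality and \eqref{eq:tonelli}. For \eqref{eq:lower}, note that $\bar q-q\in G$ is $a$-orthogonal to $q$. Therefore
\[\|q\|_\A^2\leq\|q\|_\A^2+\|\bar q-q\|_\A^2=\|\bar q\|_\A^2\leq m_+\|\bar q\|_Y^2.\qedhere\]
\end{proof}

\begin{theorem}[Brezzi's conditions, uniformly in $\beta$ and $\gamma$]\label{thm:OP}
Let Assumption \ref{ass} hold, and let $U=Y$, $\beta>0$ and $\gamma\geq0$. Put
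\[C_1:=\frac1{1+m_-},\qquad C_2:=\sqrt{1+m_-},\qquad C_3:=\frac1{\sqrt{m_+}}.\]
Then the forms \eqref{eq:forms} satisfy:
\begin{enumerate}
\item $|\C(\xu,\ru)|\leq\|\xu\|_\Xs\|\ru\|_\Xs$ for all $\xu,\ru\in\Xs$;
\item $\C(\xu,\xu)\geq C_1\|\xu\|_\Xs^2$ for all $\xu\in\Xs$ such that $\B(\xu,\cdot)=0$ on $\Ps$;
\item $|\B(\xu,q)|\leq C_2\|\xu\|_\Xs\|q\|_\Ps$ for all $\xu\in\Xs$ and $q\in\Ps$;
\item $\displaystyle\sup_{0\neq\xu\in\Xs}\frac{\B(\xu,q)}{\|\xu\|_\Xs}\geq C_3\|q\|_\Ps$ for all $q\in\Ps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\xu=(y,u)$.

1. The form $\C$ is symmetric and $0\leq\C(\xu,\xu)\leq\|\xu\|_\Xs^2$, so the Cauchy--Schwarz inequality applies.

2. From $\B(\xu,y)=0$ and \eqref{eq:upper} we get $\|y\|_\A^2=(u,\bar y)_Y\leq\sqrt{m_-}\|u\|_Y\|y\|_\A$. Thus
\[\|\xu\|_\Xs^2=\C(\xu,\xu)+\beta\|y\|_\A^2\leq\C(\xu,\xu)+m_-\beta\|u\|_Y^2\leq(1+m_-)\,\C(\xu,\xu).\]

3. By \eqref{eq:upper} and the Cauchy--Schwarz inequality in $\mathbb{R}^2$,
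\[|\B(\xu,q)|\leq\big(\|y\|_\A+\sqrt{m_-}\|u\|_Y\big)\|q\|_\A\leq C_2\big(\beta\|y\|_\A^2+\beta\|u\|_Y^2\big)^{1/2}\|q\|_\Ps\leq C_2\|\xu\|_\Xs\|q\|_\Ps.\]

4. Let $q\neq0$ and take $\xu=(0,-\bar q)$. By \eqref{eq:lower}, $\xu\neq0$ and
\[\frac{\B(\xu,q)}{\|\xu\|_\Xs}=\frac{\|\bar q\|_Y}{\sqrt\beta}\geq\frac{\|q\|_\A}{\sqrt{\beta\,m_+}}=C_3\|q\|_\Ps.\qedhere\]
\end{proof}

\begin{remark}[The spaces]\label{rem:spaces}
The space $G^\perp$ is closed in $\ES$, and both $G^\perp$ and $L^2(\Omega,L^2(D))$ embed continuously in $L^1(\Omega,L^2(D))$. Hence $\Xs$ and $\Ps$ are Hilbert spaces. To see that $\Ys=G^\perp$ for $p\geq2$, let $q\in G^\perp$ and $c:=\sqrt{m_+}\|q\|_\A$. For $F\in\mathcal{F}$ put $v:=\mathbf{1}_Fq\in\ES$. Since $v-\bar v\in G$,
\[\E\big[\mathbf{1}_F\,\kmin\|q_\w\|_Y^2\big]\leq a(q,v)=a(q,\bar v)\leq c\,\|\bar v\|_Y\leq c\,\E\big[\mathbf{1}_F\|q_\w\|_Y\big].\]
As $F$ is arbitrary, $\|q_\w\|_Y\leq c/\kmin(\w)$ a.s., and so $q\in L^p(\Omega,Y)$.
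\end{remark}

The use of Theorem \ref{thm:OP} for preconditioning is the standard one. Brezzi's theorem \cite{Brezzi} states that, for bilinear forms on Hilbert spaces with properties 1--4, the operator associated with $\C(\xu,\ru)+\B(\ru,q)+\B(\xu,q')$ is an isomorphism from $\Xs\times\Ps$ onto its dual, and that its norm and the norm of its inverse are bounded in terms of $C_1,C_2,C_3$ alone. Preconditioning with the Riesz map of \eqref{eq:norms} therefore gives a condition number bounded in terms of $m_+$ and $m_-$, for all $\beta$ and $\gamma$.

\begin{remark}[Log-normal fields]
Suppose that $\kappa=e^g$ satisfies Assumption \ref{ass}, where $g$ is a centred Gaussian field with pointwise variance at most $\sigma^2$. Then $m_\pm\leq e^{\sigma^2/2}$. The resulting bounds do not involve the correlation length or the extreme values of $g$.
\end{remark}

\begin{remark}[The discrete problem]
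The proofs of Lemma \ref{lem:mean} and Theorem \ref{thm:OP} remain valid word for word with $Y^h$ and $\EQ$ in place of $Y$ and $\E$, on any conforming mesh. The constants are then formed with $m_\pm=\sup_x\EQ[\kappa(x,\cdot)^{\pm1}]$.
\end{remark}

\section{An explicit example}\label{sec:example}
Let $\kappa\equiv k>0$ be constant, so that $m_+=k$ and $m_-=1/k$. For $w\in Y$ we have $a(w,v)=k(w,\bar v)_Y$, whence $Y\subset G^\perp$. If $q\in G^\perp$, then $q-\bar q\in G\cap G^\perp=\{0\}$. Thus $G^\perp=Y$, and
\[\|(y,u)\|_\Xs^2=\|y\|^2+\beta k\|y\|_Y^2+\beta\|u\|_Y^2.\]
Let $\varphi$ be a Dirichlet eigenfunction of $-\Delta$ with eigenvalue $\nu$ and $\|\varphi\|=1$. Then $\|\varphi\|_\Ps^2=k\nu/\beta$ and $\B((y,u),\varphi)=\nu\,(ky-u,\varphi)$. Projecting $y$ and $u$ onto the span of $\varphi$ preserves the latter value and does not increase $\|(y,u)\|_\Xs$. Maximizing over the two remaining scalars gives
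\begin{equation}\label{eq:example}
\sup_{0\neq\xu\in\Xs}\frac{\B(\xu,\varphi)^2}{\|\xu\|_\Xs^2\|\varphi\|_\Ps^2}
=\frac{\beta}{k\nu}\Big(\frac{k^2\nu^2}{1+\beta k\nu}+\frac\nu\beta\Big)
=\frac{\beta k\nu}{1+\beta k\nu}+\frac1k.
\end{equation}
This tends to $C_3^2$ as $\beta\to0$ and to $C_2^2$ as $\beta\to\infty$. Moreover, $\xu=(\varphi,k\varphi)$ satisfies $\B(\xu,\cdot)=0$, and
\[\frac{\C(\xu,\xu)}{\|\xu\|_\Xs^2}=\frac{1+\beta k^2\nu}{1+\beta k^2\nu+\beta k\nu}\longrightarrow\frac{k}{k+1}=C_1\qquad(\beta\to\infty).\]
So for every constant coefficient, $C_1$, $C_2$ and $C_3$ are the best constants that do not depend on $\beta$.

We can now compare with \cite[Theorem 6.5]{NV}. Put $e_+:=\E[\kmax]$ and $e_-:=\E[1/\kmin]$. By \eqref{eq:m}, Theorem \ref{thm:OP} holds a fortiori with the constants
\begin{equation}\label{eq:corrected}
\frac1{1+e_-},\qquad\sqrt{1+e_-},\qquad\frac1{\sqrt{e_+}}.
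\end{equation}
The constants stated in \cite{NV} are
\[C_1':=\min\Big\{\frac12,\frac1{2e_-}\Big\},\qquad C_2':=\max\{1,e_-\},\qquad C_3':=\frac1{e_+}.\]
Item 1 is the same in both theorems, and item 2 always holds with $C_1'$, since $C_1'\leq1/(1+e_-)$. Item 3 holds with $C_2'$ if $e_-\geq(1+\sqrt5)/2$, since then $C_2'\geq\sqrt{1+e_-}$. Item 4 holds with $C_3'$ if $e_+\geq1$.

For each smaller value of $e_-$, respectively $e_+$, formula \eqref{eq:example} shows that $C_2'$, respectively $C_3'$, fails for the constant field with that moment and a suitable $\beta$. For instance, \eqref{eq:example} exceeds $(C_2')^2=1$ when $k=1$, and it is less than $3$ when $k=1/2$, whereas $(C_3')^2=4$. These slips do not affect the $\beta$-robustness established in \cite{NV}. The estimates in the proof there concern the squares of the suprema, and they lead to the last two constants in \eqref{eq:corrected} if one keeps the factor $1+e_-$ and takes square roots.

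\section{Conclusion}
Both main theorems of \cite{NV} have short proofs once the argument is carried out in the control space. For controls in $L^2(D)$, the $\beta$-dependent eigenvalues are determined by a Rayleigh quotient of the control-to-state map, which the Poincar\'e and inverse inequalities bound. For controls in $H^1_0(D)$, the mean of a function in $G^\perp$ controls its energy, and this is the inf-sup condition. We have not revisited the matching Schur complement preconditioner of \cite[Section 5.2]{NV}, nor the mean and Chebyshev approximations used there in computations.

\end{document}
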